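# Robust estimation and inference for varying coefficient models with missing observations, discontinuous scores and rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies robust local estimation of some of the coefficients of a correctly specified, possibly nonlinear, varying coefficient model with a scalar index and observations missing at random. The score is bounded but may be discontinuous, and neither the selection probability nor the error distribution has to be smooth in the covariates. Let the coefficients of interest, the $q$ remaining coefficients and the slope of the expected score have known Hölder smoothness $\gamma$, $s\le\gamma$ and $\nu$. Under boundedness and identification conditions and with $\gamma=2$, a new estimator has the normal limit obtained by Bravo (2019) as soon as $s>\max\{2/5,\,2/(1+5\nu)\}$. For $q\ge1$ and any smoothness, the pointwise rate $n^{-\xi}$ is attained up to logarithmic factors, where
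$$\xi=\min\left\{\frac{\gamma}{2\gamma+1},\ \frac{1+q+s/\nu}{2+1/\gamma+q/s+1/\nu},\ \frac{(1+\nu)s}{2s+1}\right\}.$$
For quantile losses with a linear predictor, $\xi$ is shown to be the minimax exponent, so for these losses the rate $n^{-2/5}$ is not uniformly attainable below the threshold.

**Keywords** Local polynomial estimation · MAR · Minimax rate · Quantile regression · Wald statistic

**Mathematics Subject Classification** 62G20 · 62G35 · 62C20

## 1 Introduction

This paper asks how much smoothness is needed for robust local estimation of a general varying coefficient model with missing responses and covariates. The benchmark is Theorem 1 of Bravo (2019), according to which an inverse probability weighted (IPW) robust local linear estimator is asymptotically normal, with standard deviation of order $(nh)^{-1/2}$ and bias of order $h^2$. That theorem uses second derivatives of the loss, which excludes least absolute deviations and the other quantile losses. It uses second derivatives of every coefficient, even when only one is of interest. It also requires an estimator of the selection probability.

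These restrictions have been examined separately. Honda (2004) and Cai and Xu (2008) treat quantile losses with smooth coefficients, and Chen et al. (2006) study local quasi-likelihood based on the complete cases. Fan and Zhang (1999) show that a coefficient with four derivatives can be estimated at its own rate when the others have two; see Cai (2002) for likelihood models.

The closest results on very rough nuisance functions concern conditional average treatment effects, that is, mean regression with a rough intercept and a smooth coefficient on a binary covariate. For a scalar index, smoothness $s\le\gamma\le1$ and integrated error, Gao and Han (2020) obtain the exponent
$$\min\{\gamma/(2\gamma+1),\ 2/(2+1/\gamma+1/s)\}.\tag{1}$$
Kennedy et al. (2024) and Hou and Li (2026) give pointwise rates with a Hölder propensity score. Zhang et al. (2026) develop higher-order bias corrections for more general treatment models.

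Robust scores bring a difficulty that mean regression does not have. To cancel a rough coefficient between neighboring observations, one needs the slopes of their expected scores. For a quantile loss these are conditional densities, and they cannot be borrowed from other observations when the error distribution varies arbitrarily.

The paper makes three contributions, under correct specification and the boundedness and identification conditions A1–A5 of the Appendix. First, it obtains the limit distribution of Bravo (2019), and a Wald statistic, with possibly discontinuous scores, no model for the selection probability, and nuisance smoothness $s>\max\{2/5,2/(1+5\nu)\}$. Second, it attains the rate $n^{-\xi}$ up to logarithmic factors. Third, it proves that $\xi$ is the minimax exponent for quantile losses with a linear predictor. To my knowledge, the two regimes that depend on $\nu$ are new, even with complete data and $q=1$.

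Several tools come from earlier work. Telescoping over resolutions and truncating products of increments go back to Smolyak (1963), Giles (2008) and Robins et al. (2008). The recursion for an inverse matrix is that of Agarwal et al. (2017). Bonhomme et al. (2026) use determinants of independent copies to construct orthogonal moments. The lower bounds use moment matching (Lepski et al. 1999), correlated sign perturbations (Robins et al. 2009) and the decomposition of a random design into clusters (Shen et al. 2020; see also Aronow and Lopatto 2026). The third term of $\xi$ is analogous to the barrier for functionals of limited smoothness in Koltchinskii and Zhilova (2021).

Section 2 defines the estimators, Section 3 states the results, Section 4 gives an example and Section 5 concludes. The assumptions and proofs are in the Appendix.

As for notation, $\otimes$ is the Kronecker product and $v^{\otimes2}=vv^T$. The Hölder norm of order $t$ bounds the derivatives up to order $\lceil t\rceil-1$ and the Hölder constant, with exponent $t-\lceil t\rceil+1$, of the last one. The relation $x\lesssim y$ means $x\le C(\log n)^Cy$, whereas $\asymp$ hides only constants.

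## 2 The statistical model and estimators

Let $\{Y_i,X_i,U_i,\delta_i\}_{i=1}^n$ be a random sample, where $Y$ is scalar, $U\in[0,1]$ is always observed, and $\delta=1$ when $Y$ and $X$ are fully observed. Assume that
$$\Pr(\delta=1\mid Y,X,U)=\pi(X,U),\tag{2}$$
which includes the missing at random (MAR) mechanism of Bravo (2019).

The response depends on the covariates through $\eta_0=\eta(X,\alpha_0(U))$, where $\eta$ is known and has gradient $\eta'$ in its second argument. Partition $\alpha_0=[g_0^T,\theta_0^T]^T$, with $g_0\in\mathbb R^q$ of smoothness $s$ and $\theta_0=S\alpha_0\in\mathbb R^p$ of smoothness $\gamma$, where $S=[O,I_p]$. The target is $\theta_0(u)$ for a fixed $u\in(0,1)$.

For a loss $\zeta(y,t)$ with score $\psi=-\partial\zeta/\partial t$, let
$$m(t)=E[\psi(Y,t)\mid X,U].$$
Correct specification means that $m(\eta_0)=0$. The slope $m'$ has smoothness $\nu>0$ in $t$, and none is required in $(X,U)$.

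Let $\lambda=\lceil\log n\rceil$, $n_0=\lfloor n/\lambda^5\rfloor$ and $\rho=(\lambda/n_0)^{s/(2s+1)}$. Choose integers $J_0<J_1$ and a power of two $l_0$ such that
$$2^{J_0}\asymp\lambda^{3/\nu},\qquad 2^{J_1}\asymp1/\rho,\qquad l_0\asymp\lambda^8/n.$$
The *cells of level $j$* are the dyadic intervals of length $l_j=2^jl_0$. The construction uses $O(\lambda^4)$ disjoint auxiliary folds of size $n_0$. The remaining $n_1=n(1-o(1))$ observations form the main fold.

**Step 1 (pilot).** Divide $[0,1]$ into equal intervals of length $l_*\asymp\rho^{1/s}$. On each interval $I$, use the first fold to minimize $\sum_{U_i\in I}\delta_i\zeta(Y_i,\eta(X_i,Q(U_i)))$ over the polynomials $Q$ of degree at most $\lceil s\rceil-1$ that map $I$ into the parameter set $\mathcal A$. On each cell of level $J_1$, let $\tilde\alpha$ be the value of this fit at the left endpoint.

The same fold may be used to choose a weight function $w_n(x,v)$. Examples are a leverage weight $\omega(x)$ and its IPW version $\omega/\hat\pi$. Put
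$$\tilde\eta_i=\eta(X_i,\tilde\alpha(U_i)),\quad D_i=\eta'(X_i,\tilde\alpha(U_i)),\quad\psi_i=\psi(Y_i,\tilde\eta_i),\quad w_i=w_n(X_i,U_i).$$

**Step 2 (slopes).** Let $L$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For $0\le j\le J_1$, and with $\chi_{i,-1}=0$, define
$$\chi_{ij}=2^j\int\psi(Y_i,\tilde\eta_i+2^{-j}t)L'(t)\,dt,\qquad\nabla_{ij}=\chi_{ij}-\chi_{i,j-1}.$$

**Step 3 (pilot error).** Estimators $\hat\Delta_j$ of $\Delta=\alpha_0-\tilde\alpha$ are computed in the order $j=J_1,\dots,J_0$. They use the corrected scores
$$\psi_{ij}=\psi_i-\sum_{t=j+1}^{J_1}\nabla_{it}D_i^T\hat\Delta_t(U_i).\tag{3}$$
At level $j$, take $\lambda^3$ new folds. For each cell $B$ of that level, the $t$th of these folds gives
$$\hat G_t=(n_0l_j)^{-1}\sum_{U_i\in B}\delta_iw_i\chi_{ij}D_i^{\otimes2}.$$
Starting from $H_0=0$, iterate $H_t=H_{t-1}+\lambda^{-1}(I-\hat G_tH_{t-1})$, and call the last iterate $H_B$. Using one more new fold, set
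$$y_B=(n_0l_j)^{-1}\sum_{U_i\in B}\delta_iw_iD_i\psi_{ij},\qquad\hat\Delta_j=H_By_B\ \text{ on }B.$$
At the last level $J_0$, compute $y_B$ from the main fold, with $n_1$ in place of $n_0$.

In (3), the noisier a slope increment is, the larger the cell from which its multiplier is estimated. The larger bias of that multiplier is offset by the small mean of the increment.

**Step 4 (smoothing).** Let $W(x)=[1,x,\dots,x^{\lceil\gamma\rceil-1}]^T$. For a kernel $K$, put $\mathcal V_1=\int W^{\otimes2}K$, $\mathcal V_2=\int W^{\otimes2}K^2$, and $\mathcal K(v)=h^{-1}\mathcal V_1^{-1}W(x)K(x)$ with $x=(v-u)/h$. The local polynomial estimator is
$$\hat a=\int\mathcal K(v)\otimes S\{\tilde\alpha(v)+\hat\Delta_{J_0}(v)\}\,dv.\tag{4}$$
It estimates the vector $a_0$ that stacks $h^j\theta_0^{(j)}(u)/j!$. Its first $p$ entries are denoted $\hat\theta(u)$.

**The cluster estimator.** When $g_0$ is very rough, a second estimator is needed. Fix an integer $J\in[0,J_1]$ and a power of two $r<1/n$. Consider each dyadic interval $B\subset[u-h,u+h]$ of length $r$ that contains at least $q+1$ observations of the main fold, and label the first $q+1$ of them $0,\dots,q$. With $Z_i$ the first $q$ entries of $D_i$, put
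$$c_i=(-1)^i\delta_0\cdots\delta_q\det[Z_j]_{j\ne i},\qquad\Upsilon=\sum_ic_iSD_i.$$
Then $\sum_ic_iZ_i=0$.

For $\mathbf t\in\{0,\dots,J_1\}^{q+1}$, write $|\mathbf t|=\sum_it_i$, and let $\mathbf t_{-i}$ omit $t_i$. Put $\Pi_{\mathbf t}=\prod_i\nabla_{it_i}$ and $j(\mathbf t)=\max\{|\mathbf t|-J,\,J_0+1\}$. Define $\hat\Pi=\sum_{|\mathbf t|\le J_1}\Pi_{\mathbf t}$ and
$$T_i=\psi_i\sum_{|\mathbf t_{-i}|\le J}\ \prod_{j\ne i}\nabla_{jt_j}+\sum_{|\mathbf t_{-i}|>J,\ |\mathbf t|\le J_1}\Pi_{\mathbf t}D_i^T\hat\Delta_{j(\mathbf t)}(U_i).\tag{5}$$
Let $v_B$ be the left endpoint of $B$ and $W_B=W((v_B-u)/h)$. The estimator $\check\theta(u)$ consists of the first $p$ entries of the solution $a$ of the linear equation
$$\sum_B(W_B\otimes\Upsilon)\Big[\sum_ic_iT_i+\hat\Pi\,\Upsilon^T\{S\tilde\alpha(v_B)-(W_B^T\otimes I_p)a\}\Big]=0.\tag{6}$$
It is set to zero if the equation is singular.

## 3 Asymptotic results

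### 3.1 Estimation

Let $f$ be the density of $U$ and $v_{1j}=\int x^jK(x)dx$. For a weight function $w$, define
$$\Gamma(v)=-E[\delta w\,m'(\eta_0)\,\eta'(X,\alpha_0(U))^{\otimes2}\mid U=v],$$
$$\Sigma(v)=E[\delta w^2\psi(Y,\eta_0)^2\,\eta'(X,\alpha_0(U))^{\otimes2}\mid U=v].$$

**Theorem 1** *Assume A1–A5 in the Appendix with $\gamma=2$, $q\ge0$ and*
$$s>\max\Big\{\frac25,\ \frac2{1+5\nu}\Big\}.\tag{7}$$
*Suppose that $\sup|w_n-w|\xrightarrow{p}0$, that $\theta_0''(u)$ exists, and that $u$ is a Lebesgue point of $f$, $\Gamma$ and $\Sigma$. If $nh^5=O(1)$ and $nh\ge n^c$ for some $c>0$, then*
$$(nh)^{1/2}\left(\hat a-a_0-\frac{h^2}2\mathcal V_1^{-1}\begin{bmatrix}v_{12}\\v_{13}\end{bmatrix}\otimes\theta_0''(u)\right)\xrightarrow{d}N\left(0,\ \mathcal V_1^{-1}\mathcal V_2\mathcal V_1^{-1}\otimes\frac{S\Gamma(u)^{-1}\Sigma(u)\Gamma(u)^{-1}S^T}{f(u)}\right).$$

The conditions on $u$ hold at almost every point.

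**Remark 1** With $q=0$, $s=2$ and $w=\omega/\pi$, this is the limit in Theorem 1 of Bravo (2019). The only difference is a factor $f(u)$ in the bias printed there, which appears to be a misprint. The IPW choice needs $\pi$ bounded away from zero and a uniformly consistent $\hat\pi$, with no rate. The choice $w=\omega$ needs neither. Assumptions A1–A5 are stated independently of the technical conditions in the supplement to that paper, and are not claimed to follow from them.

Let $\mathcal P$ be the set of distributions satisfying A1–A4 with given constants. Define $\xi=\min\{\xi_1,\xi_2,\xi_3\}$, where
$$\xi_1=\frac\gamma{2\gamma+1},\qquad\xi_2=\frac{1+q+s/\nu}{2+1/\gamma+q/s+1/\nu},\qquad\xi_3=\frac{(1+\nu)s}{2s+1}.$$

**Theorem 2** *Assume A1–A5 with $q\ge1$, and put $\epsilon=n^{-\xi}$ and $h=\epsilon^{1/\gamma}$. If $\xi\le s$, use $\hat\theta(u)$. If $\xi>s$, use $\check\theta(u)$ with $r\asymp\epsilon^{1/s}$ and $2^{-J\nu}\asymp\epsilon n^s$. Then, for some $C$, the estimation error is $O_p(n^{-\xi}\log^Cn)$ uniformly over $\mathcal P$.*

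**Theorem 3** *Let $q\ge1$, $\eta(x,a)=x^Ta$, $\mathcal A=[-1,1]^{q+p}$ and $\psi(y,t)=\tau-1\{y\le t\}$, where $\tau\in(0,1)$. Suppose that, in A1–A4, $C_0$ is large enough and $c_0$ is small enough given $C_0$. Then for every $\iota>0$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P}P\big(\|T-\theta_0(u)\|\ge n^{-\xi-\iota}\big)\ge\frac12,$$
*where $T$ ranges over all estimators. The bound already holds in a submodel in which $(X,U)$ is always observed and has a known distribution, and $\pi\ge1/4$.*

**Remark 2** For $\gamma=2$, the inequality $\xi_2<2/5$ is equivalent to $s<2/5$, and $\xi_3<2/5$ is equivalent to $s<2/(1+5\nu)$. In the setting of Theorem 3, therefore, no estimator attains $n^{-2/5}$ uniformly when (7) is strictly reversed.

### 3.2 Inference

Let $B(i)$ be the cell of level $J_0$ containing $U_i$, and let $k_i$ be the average over $B(i)$ of the first entry of $\mathcal K$. Summing over the main fold, define
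$$\hat V=n_1^{-2}\sum_i\big(k_iSH_{B(i)}\delta_iw_iD_i\psi_i\big)^{\otimes2}.$$
For the hypothesis $R\theta_0(u)=r_0$, with $R$ of full row rank $d$, the Wald statistic is
$$\mathcal W=(R\hat\theta(u)-r_0)^T(R\hat VR^T)^{-1}(R\hat\theta(u)-r_0).$$

**Proposition 1** *Assume A1–A5, $\min\{s,\xi_3\}>\xi_1$ and $E[\psi(Y,\eta_0)^2\mid X,U]\ge c_0$. Let $nh^{2\gamma+1}\to0$ and $nh\ge n^c$ for some $c>0$. Then $\hat V^{-1/2}(\hat\theta(u)-\theta_0(u))\xrightarrow{d}N(0,I_p)$ uniformly over these distributions. Moreover, $\mathcal W\xrightarrow{d}\chi^2(d)$ under the hypothesis, and $\mathcal W\xrightarrow{p}\infty$ if $(nh)^{1/2}\|R\theta_0(u)-r_0\|\to\infty$.*

## 4 Example

Consider the median regression $Y=X^T\alpha_0(U)+\varepsilon$, where $\varepsilon$ has conditional median zero. Assumption A3 holds if $X$ is bounded and $E[\pi XX^T\mid U]$ is uniformly positive definite. Assumption A4 holds if the conditional density of $Y$ is bounded below and $\nu$-Hölder on the interval $\mathcal T$ of the Appendix. No moment or symmetry condition is involved.

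The table takes $\gamma=2$ and $q=1$, and evaluates the mean regression formula (1) for comparison.

| $s$ | $\nu$ | Minimax exponent for the median | Formula (1) |
|---|---|---|---|
| $1/2$ | $1$ | $\xi_1=2/5$ | $2/5$ |
| $1/5$ | $1$ | $\xi_2=22/85$ | $4/15$ |
| $1/2$ | $1/5$ | $\xi_3=3/10$ | $2/5$ |

When $s<\xi_1$, the exponent for the median is below (1) for every finite $\nu$. As $\nu\to0$, the threshold (7) tends to 2, the smoothness that the classical theory imposes on all the coefficients.

## 5 Conclusions

Under A1–A5 and (7), the normal limit for robust local estimation extends to discontinuous scores, unmodeled selection and rough nuisance coefficients. For quantile losses with a linear predictor, the threshold and the exponent below it are optimal.

Some questions remain open. The upper and lower bounds differ by a subpolynomial factor, and no normal limit is given when equality holds in (7). The exponent is not claimed to be optimal for smooth losses. Finally, the estimators use the smoothness indices and many folds. They establish what is attainable, and their finite sample behavior has not been studied.

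## Appendix

### A.1 Assumptions

The constants $c_0,C_0>0$ are fixed, and conditional statements hold almost surely.

**A1** Condition (2) holds and $c_0\le f\le C_0$ on $[0,1]$.

**A2** The entries of $g_0$ and $\theta_0$ have Hölder norms at most $C_0$, of orders $s$ and $\gamma$ respectively, where $0<s\le\gamma$. The values of $\alpha_0$ lie in a compact cube $\mathcal A$, at distance at least $c_0$ from its boundary.

**A3** The function $\eta(X,\cdot)$ and its first two derivatives are bounded by $C_0$ on $\mathcal A$. For all $a,a'\in\mathcal A$,
$$E[\delta\{\eta(X,a)-\eta(X,a')\}^2\mid U]\ge c_0\|a-a'\|^2.$$

**A4** On $\mathcal T=[-C_0-1,C_0+1]$, the loss is absolutely continuous in $t$, $|\psi|\le C_0$, and $m$ has Hölder norm of order $1+\nu$ at most $C_0$. For $t,t'\in\mathcal T$,
$$E[\{\psi(Y,t)-\psi(Y,t')\}^2\mid X,U]\le C_0|t-t'|,$$
$$E[\zeta(Y,t)-\zeta(Y,\eta_0)\mid X,U]\ge c_0(t-\eta_0)^2.$$

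**A5** The weight $w_n$ depends on the sample only through the first fold, and $c_0\le w_n\le C_0$. The kernel $K$ is a continuous probability density supported in $[-1,1]$.

Assumption A3 implies $E[\delta\eta'(X,a)^{\otimes2}\mid U]\succeq c_0I$. Assumption A4 implies $m(\eta_0)=0$ and $-m'(\eta_0)\ge2c_0$.

Below, $n$ is large, and the constants $c,C$ do not depend on $n$, the distribution, the level or the cell. Write $\bar s=\min(s,1)$ and $\bar\nu=\min(\nu,1)$.

### A.2 Auxiliary results

The definition of $\rho$ gives $(n\rho)^{-\bar s}\le n^{-c}\rho$. Hence $l_{J_1}^{\bar s}=o(\rho)$. Also $\rho^2nl_{J_1}\to0$. For $0\le J\le t\le J_1$,
$$2^{-t\nu}(2^{t-J}/n)^{\bar s}\le C(2^{-J\nu}n^{-\bar s}+\rho^{1+\nu}),\tag{8}$$
because the left side is largest at $t=J$ or at $t=J_1$.

Next, $1/\xi_2$ is the average of $1/\xi_1$ and $1/s$ with weights proportional to $1$ and $q+s/\nu$. Thus $\xi_2$ lies between $s$ and $\xi_1$. Moreover,
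$$\xi_1<\frac{2s}{2s+1}\ \text{ if }s\ge\xi_1,\qquad\xi_2<\frac{2s}{2s+1}\ \text{ if }s<\xi_1\text{ and }q\ge1.\tag{9}$$
The first inequality follows from $\xi_1<1/2$. The second follows from $1/\xi_2\ge(1/\xi_1+1/s)/2>1+1/(2s)$.

**Lemma 1** *With probability tending to one uniformly over $\mathcal P$, $\sup_v\|\Delta(v)\|\le C\rho$.*

*Proof* On a pilot interval $I$, the Taylor polynomial $Q_I$ of $\alpha_0$ is within $C\rho$ of $\alpha_0$, so it is admissible. For an admissible $Q$, put $t=\sup_I\|Q-Q_I\|$. Let $F_i$ be the difference between the contributions of observation $i$ to the criterion at $Q$ and at $Q_I$. Assumptions A1–A4 and the equivalence of norms on polynomials give
$$EF_i\ge l_*(ct^2-C\rho^2),\qquad|F_i|\le Ct,\qquad EF_i^2\le Cl_*t^2.$$
Let $t\ge C_1\rho$ with $C_1$ large. Since $t$ is bounded, Bernstein's inequality shows that $\sum_iF_i\ge cn_0l_*t^2$, except with probability $\exp(-cn_0l_*t^2)\le n^{-cC_1^2}$.

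Take a union bound over the intervals and over an $n^{-2}$-net of such $Q$, which has polynomial size. The criterion is $Cn_0$-Lipschitz and $n_0l_*t^2\ge\lambda$, so $\sum_iF_i>0$ for every such $Q$. The minimizer is therefore within $C_1\rho$ of $Q_I$. Making it constant on cells adds an error $O(l_{J_1}^{\bar s})=o(\rho)$. ∎

In the rest of A.2 and in A.3, condition on the first fold and on the event in Lemma 1. Then $\tilde\alpha$ and $w_n$ are deterministic.

The other folds enter only through observations with $|U_i-u|\le h+l_{J_1}$. The total variation distance between the Binomial$(N,x)$ and Poisson$(Nx)$ laws is at most $x$ (Barbour and Hall 1984). At a total variation cost $O(\lambda^4(h+l_{J_1}))=o(1)$, these folds can therefore be replaced by independent Poisson samples. Observations in disjoint cells are then independent. All moments in A.2 and A.3 refer to this model.

Let $d_{ij}=E[\chi_{ij}\mid X_i,U_i]$. Integration by parts gives $d_{ij}=-m'(\tilde\eta_i)+O(2^{-j\nu})$, so $c\le d_{ij}\le C$ for $j\ge J_0$. Using also A4 and $\int L'=0$,
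$$|E[\nabla_{ij}\mid X_i,U_i]|\le C2^{-j\nu},\qquad E[\chi_{ij}^2+\nabla_{ij}^2\mid X_i,U_i]\le C2^j.\tag{10}$$
Taylor expansions of $m$ and $\eta$ give
$$E[\psi_i\mid X_i,U_i]=d_{iJ_1}D_i^T\Delta(U_i)+O(\rho^{1+\bar\nu}).\tag{11}$$
By (2), these formulas also hold given $\delta_i=1$.

**Lemma 2** *The matrix $G_B=E\hat G_1$ has eigenvalues in $[c,C]$. Furthermore, $\|EH_B-G_B^{-1}\|\le Ce^{-c\lambda^2}$ and $E\|H_B-G_B^{-1}\|^2\le C/\lambda$.*

*Proof* The eigenvalue bounds follow from A1, A3, A5 and the bounds on $d_{ij}$. By (10), $E\|\hat G_t-G_B\|^2\le C2^j/(n_0l_j)\le C$. The error $F_t=H_t-G_B^{-1}$ satisfies
$$F_t=(I-G_B/\lambda)F_{t-1}-\lambda^{-1}(\hat G_t-G_B)H_{t-1}.$$
The last term has mean zero given $H_{t-1}$. Hence $EF_t=-(I-G_B/\lambda)^tG_B^{-1}$ and, in Frobenius norm,
$$E\|F_t\|^2\le(1-c/\lambda)E\|F_{t-1}\|^2+C\lambda^{-2}.$$
Iterate $\lambda^3$ times. ∎

**Lemma 3** *For $J_0\le j\le J_1$:*

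(a) $\beta_j:=\sup_v\|E\hat\Delta_j(v)-\Delta(v)\|\lesssim(2^j/n)^{\bar s}+\rho^{1+\bar\nu}$;

(b) $E\|\hat\Delta_j(v)\|^2\le C/(n_0l_j)$;

(c) $\operatorname{Var}\int F^T\hat\Delta_j\le Cn_0^{-1}\int\|F\|^2$ *for every deterministic vector function $F$.*

*Proof* Let $\mathcal F_j$ be generated by the folds used at the levels above $j$. Note that $\sum_{t\ge J_0}2^{-t\nu}\le C\lambda^{-3}$, and that $H_B$ is independent of $(y_B,\mathcal F_j)$.

(a) By (3) and (11),
$$E[\psi_{ij}\mid X_i,U_i]=d_{ij}D_i^T\Delta(U_i)+\sum_{t>j}(d_{it}-d_{i,t-1})D_i^T(\Delta-E\hat\Delta_t)(U_i)+O(\rho^{1+\bar\nu}).$$
The pilot is constant on $B$, so $\Delta$ varies by at most $Cl_j^{\bar s}$ there. With $\beta_*=\sum_{t>J_0}2^{-t\nu}\beta_t$, Lemma 2 gives
$$\beta_j\le C(l_j^{\bar s}+\rho^{1+\bar\nu}+\beta_*).$$
Multiply by $2^{-j\nu}$, sum over $j$, and absorb the term $C\lambda^{-3}\beta_*$ into the left side. By (8) with $J=0$, this yields $\beta_*\lesssim n^{-\bar s}+\rho^{1+\bar\nu}$, and (a) follows.

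(b) Suppose that the bound holds with constant $C_1$ at all levels above $j$. Since $2^t/(n_0l_t)\le C\lambda^{-3}$ and there are $O(\lambda)$ levels, (10) and Minkowski's inequality give
$$E[(\psi_{ij}-\psi_i)^2\mid X_i,U_i]\le CC_1/\lambda.\tag{12}$$
For $t>j$ the function $\hat\Delta_t$ is constant on $B$. Hence
$$E(y_B\mid\mathcal F_j)=e_B-\sum_{t>j}M_{Bt}\hat\Delta_t,\tag{13}$$
where $e_B=O(\rho)$ and $M_{Bt}=O(2^{-t\nu})$ are deterministic. Consequently,
$$E\|E(y_B\mid\mathcal F_j)\|^2\le C\rho^2+CC_1\lambda^{-6}/(n_0l_j).\tag{14}$$
By (12), the expected conditional variance of $y_B$ is at most $C(1+C_1/\lambda)/(n_0l_j)$. Since $\rho^2=o(1/(nl_j))$ and $E\|H_B\|^2\le C$, it follows that
$$E\|\hat\Delta_j(v)\|^2\le C(1+C_1/\lambda)/(n_0l_j).$$
The choice $C_1=2C$ closes the induction, which starts at $J_1$ with empty sums.

(c) Given $\mathcal F_j$, the cells are independent. By (b), the expected conditional variance of $\int F^T\hat\Delta_j$ is at most
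$$\frac{C}{n_0l_j}\sum_B\Big\|\int_BF\Big\|^2\le\frac C{n_0}\int\|F\|^2.$$
If (c) holds with constant $C_2$ at all levels above $j$, then (13) and Minkowski's inequality give
$$\operatorname{Var}\int F^TE(\hat\Delta_j\mid\mathcal F_j)\le CC_2\lambda^{-6}n_0^{-1}\int\|F\|^2.\tag{15}$$
Adding the two bounds closes this induction as well. ∎

### A.3 Proofs of the upper bounds

**Proof of Theorem 1** Write $l=l_{J_0}$ and $\mathcal F=\mathcal F_{J_0}$, and note that $l/h\to0$. By Lemma 3(a), (7) and (9), $\beta_{J_0}=o(n^{-2/5})$. Hence
$$E\hat a=\int\mathcal K\otimes\theta_0+o((nh)^{-1/2}).$$
A second-order expansion of $\theta_0$ at $u$ gives the stated centering.

For the stochastic part, let $y_B^0=(n_1l)^{-1}\sum_{U_i\in B}\delta_iw_iD_i\psi(Y_i,\eta_{0i})$, which has mean zero. On $B$,
$$\hat\Delta_{J_0}-E(\hat\Delta_{J_0}\mid\mathcal F)=G_B^{-1}y_B^0+R_B,$$
where
$$R_B=(H_B-EH_B)E(y_B\mid\mathcal F)+H_B\{y_B-E(y_B\mid\mathcal F)-y_B^0\}+(H_B-G_B^{-1})y_B^0.$$
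Each of the three terms has second moment $o(1/(nl))$. For the first, use (14) and $n/n_0\asymp\lambda^5$. For the second, use (12) and the mean square continuity of $\psi$ in A4. For the third, use Lemma 2.

Given $\mathcal F$, the $R_B$ are independent and centered. Their contribution to (4) therefore has variance $o(1/(nh))$. By (15), so does the contribution of $E(\hat\Delta_{J_0}\mid\mathcal F)$. With $\bar{\mathcal K}$ the cellwise average of $\mathcal K$, this proves
$$\hat a-E\hat a=\frac1{n_1}\sum_i\bar{\mathcal K}(U_i)\otimes SG_{B(i)}^{-1}\delta_iw_iD_i\psi(Y_i,\eta_{0i})+o_p((nh)^{-1/2}).\tag{16}$$

The leading term is a centered compound Poisson sum with jumps $O(1/(nh))$. Writing $G(v)=G_B$ for $v\in B$, its covariance matrix is
$$\frac1{n_1}\int\bar{\mathcal K}(v)^{\otimes2}\otimes SG(v)^{-1}\{f(v)\Sigma(v)+o(1)\}G(v)^{-1}S^T\,dv.$$
Uniformly in $B$, $G_B=l^{-1}\int_Bf\Gamma+o(1)$. By the Lebesgue point property, the averages of $\|G(v)-f(u)\Gamma(u)\|$ and $\|f(v)\Sigma(v)-f(u)\Sigma(u)\|$ over $|v-u|\le2h$ tend to zero. The inverses are bounded, so $nh$ times the covariance matrix converges to the matrix in the theorem. After scaling by $(nh)^{1/2}$, all cumulants of order three or more tend to zero, which gives the normal limit.

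The argument covers every sequence of pilots satisfying Lemma 1 and of weights converging uniformly to $w$. The limit therefore holds unconditionally. ∎

**Proof of Proposition 1** The derivation of (16) is uniform over $\mathcal P$ and valid for every $\gamma$. It uses neither Lebesgue points nor convergence of $w_n$. By Lemma 3(a) and (9), the bias is $O(h^\gamma+\beta_{J_0})=o((nh)^{-1/2})$.

Let $V_n$ be the covariance matrix of the first $p$ entries of the sum in (16). Its eigenvalues are of order $1/(nh)$, so the same cumulant argument applies after standardization by $V_n^{-1/2}$.

Replacing $H_B$ by $G_B^{-1}$ and $\psi_i$ by $\psi(Y_i,\eta_{0i})$ changes $nh\hat V$ by $o(1)$ in $L_1$, by Lemma 2 and A4. The resulting matrix has mean $nhV_n$ and entries with variance $O(1/(nh))$. Thus $nh(\hat V-V_n)\xrightarrow{p}0$, and all the claims follow. ∎

**Proof of Theorem 2** By (9) and $\xi\le\xi_3$, we have $\rho^{1+\bar\nu}\lesssim\epsilon$. Since $\xi\le\xi_1$, also $1/(nh)\le\epsilon^2$.

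If $\xi\le s$, then $n^{-\bar s}\le\epsilon$. Lemma 3 bounds the root mean square error of $\hat\theta(u)$ by
$$C\{h^\gamma+\beta_{J_0}+(n_0h)^{-1/2}\}\lesssim\epsilon.$$

Now let $\xi>s$. Then $s<\min(\gamma,1/2)$, $\epsilon\le\rho$, $nr\to0$ and $h/r\to\infty$. Also $0\le J\le J_1$, because $s<\xi\le\xi_3$. An interval of length $r$ supplies a cluster with probability of order $(nr)^{q+1}$. Given that it does, the members of the cluster are independent draws from $P(\cdot\mid U\in B)$. The expected number of clusters is of order $N=nh(nr)^q$, and $\xi\le\xi_2$ gives
$$2^J/N\le C\epsilon^2.\tag{17}$$

*Mean of one term.* Let $E^*$ denote expectation given the values of $(X_i,U_i,\delta_i)$ in a cluster, and put $\Pi=\prod_id_{iJ_1}=\sum_{\mathbf t}E^*\Pi_{\mathbf t}$. By (10),
$$|E^*\Pi_{\mathbf t}|\le C2^{-|\mathbf t|\nu},\qquad E^*\Pi_{\mathbf t}^2\le C2^{|\mathbf t|}.$$
There are $O(\lambda^{q+1})$ indices $\mathbf t$. Thus $|E^*\hat\Pi-\Pi|\lesssim\rho^\nu$ and $E^*\hat\Pi^2\lesssim1/\rho$.

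Compare $E^*T_i$ with $\sum_{\mathbf t}E^*\Pi_{\mathbf t}D_i^T\Delta(U_i)$, dividing the indices into three groups.

- By (11), the first sum in (5) accounts for all $\mathbf t$ with $|\mathbf t_{-i}|\le J$, with total error $O(\rho^{1+\bar\nu})$.
- An index in the second sum contributes an error of at most $C2^{-|\mathbf t|\nu}\beta_{j(\mathbf t)}$. By Lemma 3(a) and (8), this is $\lesssim2^{-J\nu}n^{-s}+\rho^{1+\bar\nu}$.
- Every other index has $|\mathbf t|>J_1$ and contributes $O(\rho^{1+\nu})$.

Hence $|E^*T_i-\Pi D_i^T\Delta(U_i)|\lesssim\epsilon$. Since $\sum_ic_iZ_i=0$ and the pilot is constant on $B$,
$$\sum_ic_iD_i^T\Delta(U_i)=\Upsilon^TS\Delta(v_B)+O(r^s).$$
Moreover,
$$S\tilde\alpha(v_B)-(W_B^T\otimes I_p)a_0=-S\Delta(v_B)+O(h^\gamma)=O(\rho).$$
The two terms in $S\Delta(v_B)$ cancel in (6). At $a=a_0$, the bracket therefore has $E^*$-mean $\lesssim\epsilon$ in absolute value.

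*Variance of the sum.* Lemma 3(b) gives $E\|\hat\Delta_{j(\mathbf t)}(v)\|^2\le C2^{J-|\mathbf t|}$. Hence the bracket has second moment $\lesssim2^J$.

Divide the left side of (6), evaluated at $a_0$, by $N$. Given the auxiliary folds, the intervals are independent, so the expected conditional variance is $\lesssim2^J/N$. The conditional mean is a constant plus $\sum_j\int F_j\hat\Delta_j$, where the matrices $F_j$ are deterministic, bounded by $C/h$ and supported in $[u-h,u+h]$. By Lemma 3(c), its variance is $\lesssim1/(nh)$. With (17), the normalized sum has root mean square $\lesssim\epsilon$.

*The matrix of the equation.* After division by $N$, this matrix is $N^{-1}\sum_BW_B^{\otimes2}\otimes\hat\Pi\Upsilon^{\otimes2}$. For a unit vector $z$, let $V_i=[Z_i^T,z^TSD_i]^T$. Then $z^T\Upsilon=\pm\delta_0\cdots\delta_q\det[V_0,\dots,V_q]$. Expanding the determinant gives, for a cluster in $B$,
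$$E(z^T\Upsilon)^2=(q+1)!\,\det E[\delta V^{\otimes2}\mid U\in B]\ge c.$$
Since $E^*\hat\Pi\ge c$ and $h/r\to\infty$, the matrix has expectation at least $cI$. Its entries have variance $\lesssim1/(\rho N)\le C\rho$. Its inverse is therefore $O_p(1)$, and solving (6) completes the proof. ∎

### A.4 Proof of Theorem 3

By Le Cam's method, it suffices to find two priors on $\mathcal P$ with the following properties. The first entry of $\theta_0(u)$ is constant under each prior, the two values differ by at least $2n^{-\xi-\iota}$, and the total variation distance between the two mixture laws of the data tends to zero. Since $\iota$ is arbitrary, constants, logarithms and fixed multiples of $\iota$ in the separation do not matter. The squared Hellinger distance $\mathsf H^2$ is jointly convex and subadditive over products.

Let $k=q+p$. Take $U$ uniform and, independently, $X$ uniform on
$$\mathcal X=\{[1,t,\dots,t^{k-1}]^T:\ t=1/k,\dots,1\}.$$
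Write $x_g$ for the first $q$ entries of $x$ and $x_*$ for the next one. Coefficients that are not mentioned are zero.

Let $p_0$ be a density with $\tau$-quantile zero that is constant and positive on $\mathcal T$. Let $\varphi_1$ be smooth, odd and supported in $1/2\le|y|\le1$, with $\int_0^1\varphi_1=1$. All conditional densities of $Y$ will have the form
$$p_0(y)\{1+a\varphi_1(y)+\Psi'(y)\},\qquad a=\mu+\Psi(\mu).\tag{18}$$
Here $\mu=x^T\alpha_0(v)$, and $\Psi$ is smooth, is supported in $[-1/2,1/2]$ and may depend on $(x,v)$.

On $[-1/2,1/2]$ the distribution function is $\tau+p_0(0)\{y-a+\Psi(y)\}$, so the $\tau$-quantile is $\mu$. Assumption A4 holds whenever $\mu$ and $\Psi'$ tend to zero uniformly and $\Psi'$ has bounded Hölder norm of order $\nu$.

Finally, let $\varphi\ge0$ be smooth and positive exactly on $(-1,1)$, with $\varphi(0)=1$.

**Case 1: $\xi=\xi_1$.** Take $\pi=1$, $\Psi=0$, $\epsilon=n^{-\xi_1-\iota}$ and $h=\epsilon^{1/\gamma}$. Let the target coefficient be $\pm\epsilon\varphi((v-u)/h)$. Then $\mathsf H^2\le Cnh\epsilon^2\to0$.

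**Case 2: $\xi=\xi_2<\xi_1$.** Here $s<\xi_2\le\xi_3<(1+\nu)s$ and $s<1/2$. Put
$$\epsilon=n^{-\xi_2-\iota},\quad h=\epsilon^{1/\gamma},\quad r=\epsilon^{1/s},\quad l=n^{-1-\iota},\quad A=l^s,\quad b=(\epsilon/A)^{1/\nu}.$$
For small $\iota$, each of $b$, $r/l$ and $A/b$ tends to zero. The priors have two layers. A layer at scale $r$ hides the target unless $q+1$ observations are very close. A layer at scale $l$ reduces the information in such a cluster by the factor $b$.

*The first layer.* Let $E_0$ refer to the uniform distribution of $(\varpi,t)$ on $[1/2,1]^{\mathcal X}\times[-1,1]^q$. For a multiset $\mathbf x$ of at most $q$ points of $\mathcal X$, write $\varpi^{\mathbf x}=\prod_{x\in\mathbf x}\varpi(x)$. By polynomial interpolation there is $c_{\mathbf x}\in\mathbb R^q$ with $c_{\mathbf x}^Tx_g=x_*$ for all $x\in\mathbf x$. Take $c_\emptyset=0$.

The monomials $\varpi^{\mathbf x}t^e$ with $|e|\le2q$ are linearly independent. Their moments can thus be moved in any sufficiently small way by adding a small linear combination of them to the uniform density. For a small fixed $\vartheta>0$, there is therefore a probability law on the same set with
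$$E[\varpi^{\mathbf x}t^e]=E_0[\varpi^{\mathbf x}(t-\vartheta c_{\mathbf x})^e]$$
for all these monomials.

Put $Q(x)=\vartheta x_*+t^Tx_g$. For every polynomial $F$ of degree at most $2q$,
$$E[\varpi^{\mathbf x}F((Q(x))_{x\in\mathbf x})]=E_0[\varpi^{\mathbf x}F((t^Tx_g)_{x\in\mathbf x})]=E[\varpi^{\mathbf x}F((-Q(x))_{x\in\mathbf x})].\tag{19}$$
The second equality uses the symmetry of $t$ under $E_0$.

Take independent copies $(\varpi_j,Q_j)$ and the hat functions $\phi_j(v)=(1-|v/r-j|)_+$, which sum to one. Under the two priors, set
$$\pi(x,v)=\prod_{j:\phi_j(v)>0}\varpi_j(x),\qquad R(x,v)=\pm\varphi\Big(\frac{v-u}h\Big)\sum_j\phi_j(v)Q_j(x).$$

*The second layer.* Let $\phi$ be Lipschitz and supported in $[-1,1]$, with $\sum_j\phi(\cdot-j)^2=1$. With independent symmetric signs $\sigma_j$, put $\Xi(v)=\sum_j\sigma_j\phi(v/l-j)$, so that $E\Xi(v)^2=1$. Let $\varphi_2$ be smooth and supported in $[-1,1]$, with $\varphi_2(y)=y$ for $|y|\le1/2$. In (18), take
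$$\mu=A\Xi+\epsilon R,\qquad\Psi(y)=-(\epsilon/A)\,\Xi R\,b\,\varphi_2(y/b).$$
The term $A\Xi$ belongs to the intercept, and the target coefficient is $\pm\vartheta\epsilon\varphi((v-u)/h)$. All the required Hölder norms are bounded, because
$$Al^{-s}=\epsilon r^{-s}=\epsilon h^{-\gamma}=(\epsilon/A)b^{-\nu}=1$$
and $r\le h$. Also $\pi\ge1/4$. Since $|\mu|\le b/2$, the ratio of the density (18) to $p_0$ equals
$$1\ \underbrace{-\ \frac\epsilon A\Xi R\,\varphi_2'(y/b)}_{\mathrm I}\ +\ \underbrace{A\Xi\Big(1-\frac{\epsilon^2R^2}{A^2}\Big)\varphi_1(y)}_{\mathrm{II}}\ +\ \underbrace{\epsilon R(1-\Xi^2)\varphi_1(y)}_{\mathrm{III}}.\tag{20}$$

*Comparison of the mixtures.* Condition on all $(X_i,U_i)$. Join two observations when their indices $U_i$ are at most $2l$ apart. Under either mixture, the connected components are independent. For a fixed $M>1/\iota$, the probability that some component has more than $M$ members is at most $n(Cnl)^M\to0$. Assume that none has.

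Call a component *informative* if some hat whose support meets $[u-h,u+h]$ is positive at more than $q$ of its members. The expected number of informative components is at most $Cnh(nr)^q$.

Consider first a component that is not informative. Expand the factors $1-\pi$ of its incomplete cases, and fix a hat $j$ meeting the window. The value $Q_j(X_i)$ enters the likelihood only if $\delta_i=1$ and $\phi_j(U_i)>0$. It then has degree at most two and is accompanied by the factor $\varpi_j(X_i)$. As a function of $(\varpi_j,Q_j)$, the likelihood is thus a sum of terms covered by (19). Reversing the signs of the $Q_j$ one at a time shows that the component has the same law under both mixtures.

Consider next an informative component. By convexity, we may condition on all $(\varpi_j,Q_j)$ and $\delta_i$, whose joint law is common to the two mixtures. Let $\mathcal L(R)$ be the product of (20) over the complete cases, averaged over the signs $\sigma_j$.

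Factor I is odd in $R$ and in $\sigma$, factor II is even in $R$ and odd in $\sigma$, and factor III is odd in $R$ and even in $\sigma$. Only terms that are odd in $R$ and even in $\sigma$ remain in $\mathcal L(R)-\mathcal L(-R)$. They are of three kinds.

- A term with no factor III contains both a factor I and a factor II. It is at most $C\epsilon\sum_i|\varphi_2'(y_i/b)|$ in absolute value.
- A single factor III has mean zero, because $E\Xi^2=1$.
- A term with a factor III and at least one further factor is at most $C\epsilon\{A+\sum_i|\varphi_2'(y_i/b)|\}$ in absolute value.

Since $\mathcal L\ge c$, the component contributes at most $C\epsilon^2(A^2+b)\le C\epsilon^2b$ to $\mathsf H^2$. Summing over components and averaging over the design,
$$\mathsf H^2\le o(1)+C\epsilon^2b\,nh(nr)^q=o(1)+Cn^{\iota s/\nu-\iota(2+1/\gamma+q/s+1/\nu)}\to0.$$

**Case 3: $\xi=\xi_3$.** Take $\pi=1$, $\iota<2s$ and an integer $M>2/\iota$. Put
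$$l=n^{-(1+\iota)/(2s+1)},\qquad A=l^s/\log n,\qquad\epsilon=A^{1+\nu}/\log n.$$
The target coefficient will be a constant, and $\Psi$ will be the same known function under both priors.

*Latent variables.* Let $\mathcal N=\{z\in\mathbb N_0^{2M+1}:\sum_ez_e\le M\}$. Any two of its elements have a common zero coordinate. No nonzero polynomial of degree at most $M$ vanishes on $\{0,\dots,M\}\times\mathcal N$, and this property survives small perturbations of the points.

Perturb the first coordinate of every point, in two ways, to obtain sets $\mathcal Z_0$ and $\mathcal Z_1$ of pairs $(t,z)$. Choose the perturbations so that all the first coordinates, taken together, are algebraically independent. Within each set, $t$ then determines $z$. The ratios $|t-t'|/|\bar t-\bar t'|$, formed from an unordered pair in $\mathcal Z_0$ and an unordered pair in $\mathcal Z_1$, are all distinct.

Let $(t_j,z_j)\in\mathcal Z_{j\bmod2}$ be independent. Take the intercept to be $A\Xi(v)$, where now $\Xi(v)=\sum_jt_j\varphi(v/l-j)$.

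*Recovering a coordinate of $z_j$ from $\Xi(v)$.* At most two consecutive bumps are positive at $v$. Let $j=j(v)$ index the larger, whose value is at least $c$. Let $\varrho\in[0,1]$ be the ratio of the smaller to the larger.

Call two distinct values $t,t'$ of $t_j$ *confusable* if $|t-t'+\varrho(\bar t-\bar t')|<c_1$ for some values $\bar t,\bar t'$ of the neighboring variable. For a small constant $c_1$, this forces $\bar t\ne\bar t'$ and puts $\varrho$ within $Cc_1$ of $|t-t'|/|\bar t-\bar t'|$. Since these ratios are distinct, at most one unordered pair is confusable. Choose a coordinate $e(v)$ at which both vectors $z$ of that pair vanish, or any coordinate if there is no such pair.

There is then a constant $c_2>0$ such that two configurations whose values of $\Xi(v)$ differ by less than $c_2$ have the same $z_{j(v),e(v)}$. Define a step function equal to this number on the $c_2/4$-neighborhood of each attainable value of $\Xi(v)$, and to zero elsewhere. Mollify it at radius $c_2/8$. The result $\Phi_v$ is nonrandom, its support and each of its derivatives are bounded uniformly in $v$, and
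$$\Phi_v(y)=z_{j(v),e(v)}\qquad\text{whenever }|y-\Xi(v)|\le c_2/8.$$

*The priors.* Let the target coefficient be $\vartheta\epsilon$, with $\vartheta\in\{0,\vartheta_0\}$, and let $\Psi(y)=x_*\epsilon\Phi_v(y/A)$. The Hölder norms of $A\Xi$ and $\Psi'$ tend to zero. Since $\epsilon/A\to0$, (18) gives
$$a=A\Xi(v)+x_*\epsilon\,(z_{j(v),e(v)}+\vartheta).$$
The density thus depends on the unknown quantities only through the vectors $\Theta_j=(t_j,\,z_j+\vartheta\mathbf 1)$, and it is affine in them.

For $\vartheta=\vartheta_0$, take $(t_j,z_j)$ uniform on its set. The linear map from weights on $\mathcal Z_i$ to moments of order at most $M$ is onto, because no nonzero polynomial of that degree vanishes on $\mathcal Z_i$. For small fixed $\vartheta_0>0$, there are therefore positive probability weights under which $\Theta_j$ has the same moments up to order $M$ when $\vartheta=0$. These weights define the other prior.

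*Comparison of the mixtures.* With probability tending to one, every bump covers at most $4nl$ observations. Condition on such a design, and change the laws of the $\Theta_j$ one at a time, holding the other vectors fixed.

An observation under bump $j$ has density $p_i+p_0\varphi_1\ell_i^T\Theta_j$. Here $\|\ell_i\|\le CA$, and $p_i\ge p_0/2$ is a density that does not depend on $\Theta_j$. The products $\prod_{i\in I}(p_0\varphi_1/p_i)(y_i)$, indexed by sets $I$ of observations, are orthogonal under $\prod_ip_i$. In the difference of the two mixtures, the terms with $|I|\le M$ cancel. The squared total variation distance of one change is therefore at most
$$C\sum_{e>M}\frac{(CnlA^2)^e}{e!}\le Cn^{-\iota(M+1)}.$$
There are $O(n)$ changes, so the total distance is $O(n^{1-\iota(M+1)/2})\to0$. The separation is $\vartheta_0n^{-(1+\iota)\xi_3}/\log^{2+\nu}n$, which completes the proof. ∎
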